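# Sign-of-Advantage Updates Follow the Policy Gradient at Long Horizons in Mixing Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous Actor Critic Learning Automaton (CACLA) and Continuous Actor Critic (CAC) move a policy only toward actions whose estimated advantage is positive. Such updates reward luck and reweight states, so in general they do not optimize the expected return. We prove that long $\lambda$-returns repair both defects, for any smooth policy parametrization. We assume bounded rewards, a uniformly mixing state process, and a critic that has bounded range and is roughly right on average, though it may be wrong in every state. With $H=1/(1-\gamma\lambda)$, each expected update is a positive multiple of the policy gradient, up to a bias $\tilde O(H^{-1/2})$. The bias of CACLA is $O(1/H)$ when the noise per step is bounded below. We then replace the baseline by a second rollout from the same state. This one-bit update has bias $\tilde O(1/H)$ with no condition on the noise. Counterexamples show that all these exponents are optimal. As consequences, the sampled updates reach approximately stationary points of a smooth objective, and exact advantage filtering finds a globally near-optimal policy in noisy mixing environments.

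## 1 Introduction

Actor-critic methods for continuous domains usually weight each explored action by an estimate of its advantage. Van Hasselt and Wiering [2007] proposed to keep only the sign of this estimate (CACLA) or its positive part (CAC). Neural Fitted Actor Critic (NFAC) [Zimmer et al., 2016] and its penalized version PeNFAC [Zimmer and Weng, 2019] combine these updates with neural networks and $\lambda$-returns, and perform well on high-dimensional control tasks. Self-imitation learning [Oh et al., 2018] rests on the same principle.

Zimmer and Weng [2019] asked which objective such updates optimize. They related them to the policy gradient one state at a time. They also identified an obstacle: different states receive different weights, so convergence to a local optimum is not guaranteed once parameters are shared. Separately, their ablation study found $\lambda$-returns to be one of the two most important components of PeNFAC.

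Stochastic environments add a second obstacle. The action most likely to beat a baseline need not have the best mean. Russo [2026] shows that imitating successful trajectories improves the probability of success, and that thresholded returns can be misaligned with the expected return. Yu [2026] gives a bandit in which a comparison update prefers the worse arm. Return-conditioned methods suffer from the same problem [Paster et al., 2022], and their near-optimality guarantees assume nearly deterministic dynamics [Brandfonbrener et al., 2022; Štrupl et al., 2025]. Zhang and Ying [2025] reduce the effect of luck by comparing batches of episodes through an unknown smooth link. They need no mixing, and their worst-case bound on the residual gradient decays as the fourth root of the batch size.

In this work, we show that in a mixing environment a long discounted rollout removes both obstacles. The rewards collected after an action blur the threshold. The probability of crossing it becomes nearly affine in the true advantage, with *the same slope in every state*.

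We first prove this for CACLA and CAC, and deduce a global guarantee for advantage filtering in noisy environments. Then we show that comparing two rollouts achieves the faster rate $\tilde O(1/H)$ whatever the law of the bounded rewards, including when returns are far from Gaussian. Finally, we prove that the exponents cannot be improved. To our knowledge, these are the first guarantees on expected return for CACLA and CAC with general parametrized policies in stochastic environments.

Several ingredients are classical. Linearizing a threshold by noise is known as dithering. Normal approximation of discounted sums goes back to Gerber [1971], and our low-frequency expansion follows the operator approach of Nagaev [1957]. Self-similarity of the Fourier transform is a standard tool for Bernoulli convolutions [Erdős, 1939]. For updates that are linear in the return, the bias caused by discounting was bounded by Baxter and Bartlett [2001].

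## 2 Background

We consider a Markov decision process with standard Borel state and action spaces. Given $(s_t,a_t)$, the environment draws a reward $r_t\in[0,1]$ and a next state $s_{t+1}$. For a stochastic policy $\pi$ and a discount factor $\gamma\in(0,1)$, the value and advantage functions are denoted $V^\pi$ and $A^\pi$. We measure performance per step:
$$J(\pi)=(1-\gamma)\,\mathbb E_{s\sim T_0}V^\pi(s)\in[0,1],$$
where $T_0$ is any initial distribution. Let $d^\pi_\gamma$ be the normalized discounted state distribution.

A deterministic policy $\mu_\theta$ is learned through its exploratory version $\pi_\theta(\cdot|s)=\mathcal N(\mu_\theta(s),\sigma^2I)$, with $\sigma>0$ fixed. The stochastic policy gradient (SPG) is [Sutton et al., 1999]
$$\nabla_\theta J(\pi_\theta)=\mathbb E_{s\sim d^\pi_\gamma,\,a\sim\pi}\big[A^\pi(s,a)\,\psi(s,a)\big],\qquad \psi(s,a)=\sigma^{-2}\nabla_\theta\mu_\theta(s)^\top\big(a-\mu_\theta(s)\big).\tag{1}$$

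Given a critic $\hat V$ and $\lambda\in(0,1]$, the $\lambda$-return estimate of the advantage [Schulman et al., 2016] is
$$\hat A=\sum_{t\ge0}\beta^t\big(r_t+\gamma\hat V(s_{t+1})-\hat V(s_t)\big),\qquad\beta=\gamma\lambda .$$
Its horizon is $H=1/(1-\beta)$.

Let $P$ be the state transition kernel under $\pi$, and let $\operatorname{osc}f=\sup f-\inf f$. Our assumptions involve one integer $\tau$ with $1\le\tau\le H/2$.

- **(A1) Mixing.** For all $s,s'$, the total variation distance between $P^\tau(s,\cdot)$ and $P^\tau(s',\cdot)$ is at most $1/16$. We denote the stationary distribution by $\nu$.
- **(A2) Bounded critic.** $\operatorname{osc}\hat V\le2\tau$.
- **(A3) Calibration.** $|\mathbb E\hat A|\le\tau$ when $s_0\sim\nu$.

Under (A1), the exact critic satisfies (A2) and (A3), and so does a suitable constant critic. Any bounded critic can be made to satisfy (A3) by adding a constant to it.

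From now on, expectations and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ are taken with $s_0\sim\nu$ and actions drawn from $\pi$. The norm $\|\cdot\|_\infty$ is the supremum over all states and actions. Conditioning on $s$ or $(s,a)$ refers to time $0$. The *noise per step* is
$$v=(1-\beta^2)\,\mathbb E\operatorname{Var}(\hat A\mid s_0).$$
For the exact critic, $v$ is the mean squared temporal difference (TD) error. For any critic, $v\ge\mathbb E\operatorname{Var}(r_0\mid s_0,s_1)$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3 Algorithms

The parametric updates that we study all have the form
$$\theta\leftarrow\theta+\alpha\,X\,\psi(s_0,a_0),\tag{2}$$
where the weight $X\ge0$ is computed from the rollout. Since $\mathbb E[\psi\mid s]=0$, the mean direction is $\mathbb E[W\psi]$, with
$$W(s,a)=\mathbb E[X\mid s,a]-\mathbb E[X\mid s].$$
In view of (1), we want to know whether $W$ is close to $\kappa A^\pi$ for a single number $\kappa>0$.

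### 3.1 Continuous Actor Critic Learning Automaton

CACLA takes $X=\mathbf 1\{\hat A>0\}$. It was first proposed with the one-step TD error. We study the version with $\lambda$-returns, which is the actor update of NFAC.

### 3.2 Continuous Actor Critic

CAC takes $X=\max(\hat A,0)$. With $\lambda$-returns, this is the actor update of PeNFAC without its trust region penalty.

### 3.3 Advantage Filtering

If the actor can represent any distribution, it can fit the actions retained by CACLA exactly. This gives the iteration
$$\pi_{k+1}(da\mid s)=\mathbb P_{\pi_k}\big(a_0\in da\mid s_0=s,\ \hat A>0\big),\tag{3}$$
where the critic may change with $k$.

## 4 Discussions

The results of this section hold for arbitrary policies, Gaussian or not.

### 4.1 CACLA

**Theorem 4.1.** *Assume (A1)–(A3) and let $X=\mathbf 1\{\hat A>0\}$.*

*(a) There is a number $\kappa\ge c/\sqrt{\tau H}$ such that*
$$\|W/\kappa-A^\pi\|_2\le C\tau^{3/2}\sqrt{\frac{\log H}{H}}.$$

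*(b) If $Hv\ge C_1\tau^3\log H$ for a suitable absolute constant $C_1$, then $\kappa$ can be chosen between $c/\sqrt{Hv}$ and $C/\sqrt{Hv}$ so that*
$$\|W/\kappa-A^\pi\|_2\le\frac{C\tau^3}{H\sqrt v},\qquad\|W/\kappa-A^\pi\|_\infty\le\frac{C\tau^4}{Hv}.$$
*In this case $|\mathbb P(\hat A>0\mid s)-\frac12|\le C\tau^{3/2}/\sqrt{Hv}$ for every $s$.*

The proof is in Appendix A.3. The factor $\kappa$ depends on the policy and the critic, but not on the state or the action, so it only rescales the learning rate. Thus one bit per rollout carries, on average, the magnitude of the advantage and the relative importance of the states. When the condition in (b) fails, part (a) holds because the advantage itself is small.

No density or non-lattice condition is imposed on the rewards, although local limit theorems usually need one. The geometric weights make it unnecessary here.

### 4.2 CAC

**Theorem 4.2.** *Assume (A1)–(A3) and let $X=\max(\hat A,0)$. Then*
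$$\|2W-A^\pi\|_2\le C\tau^{3/2}/\sqrt H .$$

The proof is in Appendix A.4. Here $\kappa=1/2$ for every policy. Unlike CACLA, CAC does not enjoy a faster rate in noisy environments. Its weight is convex, so it favors actions with variable returns, and Section 6 shows that this preference can be of order $H^{-1/2}$.

### 4.3 Advantage Filtering

The uniform bound in Theorem 4.1(b) shows that (3) is approximately a natural policy gradient step. This leads to a global guarantee.

**Theorem 4.3.** *Suppose that all iterates of (3) satisfy (A1)–(A3) with the same $\tau$, and have noise per step at least $v_0>0$. There is a constant $C'$, depending only on $\tau$ and $v_0$, such that for $H\ge C'$, every $K\ge1$ and every policy $\pi^*$,*
$$J(\pi^*)-\max_{k<K}J(\pi_k)\le C'\left(\frac{\sqrt H}{K}\,\mathbb E_{s\sim d^{\pi^*}_\gamma}\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi_0(\cdot|s)\big)+\frac1{\sqrt H}\right).$$

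See Appendix A.5 for the proof. The dynamics may be far from deterministic. The bound involves neither the size of the state space nor a distribution mismatch coefficient.

## 5 Extension to Paired Rollouts

In this section, we modify CACLA to obtain the faster rate without any condition on the noise.

### 5.1 A Policy Gradient Theorem for Comparisons

When the noise is weak, an error in the baseline can switch CACLA off in some states. To prevent this, we draw a second, independent rollout of $\pi$ from $s_0$, with a fresh first action and with estimate $\hat A'$. Comparing rollouts from a common state is the idea behind preference-based policy iteration [Fürnkranz et al., 2012]. The *paired update* uses the weight
$$X=\mathbf 1\{\hat A-\hat A'+\zeta>0\}.$$
Here $\zeta$ is an independent comparison noise whose characteristic function $\omega$ is nonnegative and nonincreasing on $[0,\infty)$. Its law need not be known. This covers exact comparisons ($\zeta=0$), logistic or Gaussian noise of any scale, and their mixtures. With $\lambda=1$, the critic cancels and one simply compares two discounted returns.

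**Theorem 5.1.** *Assume (A1) and (A2). For the paired update, there is a number $\kappa>0$ such that*
$$\|W/\kappa-A^\pi\|_1\le\frac{C\tau^2\log^2H}{H}.$$
*If $\zeta=0$, one can take $\kappa\ge c/\sqrt{\tau H}$.*

The proof is in Appendix A.6. The rewards may combine rare large events with frequent tiny ones, on any number of scales. A normal approximation is then unavailable, so we rely on self-similarity.

Let $N(u)$ be the squared modulus of the characteristic function of the return, averaged over the initial state. Revealing the first transition raises it from $N(u)$ to $N(\beta u)$. A change of variable gives
$$\int_0^U\big(N(\beta u)-N(u)\big)\,du\le(\beta^{-1}-1)\int_0^UN(u)\,du .$$
We show that the left side controls the nonlinear part of $W$, while the integral on the right is of the order of the slope $\kappa$. Their ratio is therefore $O(1/H)$, whatever the shape of the return distribution.

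### 5.2 Convergence of the Sampled Algorithms

At iteration $k$, the algorithm chooses a critic, draws a fresh $s_0$ from the stationary distribution of $\pi_{\theta_k}$, computes $X$, and applies (2). Suppose that $\|\nabla_\theta\mu_\theta(s)\|_F\le\sigma\Psi$ for all $\theta$ and $s$. Define the bias level $\eta$ as follows.

| Update | $\eta$ |
|---|---|
| CAC | $C\Psi\tau^{3/2}/\sqrt H$ |
| CACLA | $C\Psi\tau^{3/2}\sqrt{(\log H)/H}$ |
| CACLA, if always $v\ge v_0\ge C_1\tau^3(\log H)/H$ | $C\Psi\tau^3/(H\sqrt{v_0})$ |
| Paired, with $\zeta=0$ | $C\Psi\tau^2(\log H)^{5/2}/H$ |

**Theorem 5.2.** *Assume that (1) holds and that all iterates satisfy (A1)–(A3) with the same $\tau$. The paired update does not need (A3). Then at every iterate there is a number $\kappa\ge c/\sqrt{\tau H}$ such that*
$$\big\|\mathbb E[X\psi]/\kappa-\nabla_\theta J(\pi_\theta)\big\|\le\eta.\tag{4}$$
*Suppose moreover that $\nabla_\theta J(\pi_\theta)$ is $L$-Lipschitz, and let $\varepsilon\ge2\eta$. With a suitable constant learning rate, the expected number of iterations before $\|\nabla_\theta J(\pi_{\theta_k})\|\le\varepsilon$ is at most $CL\Psi^2\tau H/\varepsilon^4$.*

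The proof is in Appendix A.7. In particular, every fixed point of the expected update is $\eta$-stationary. The same argument gives the same iteration bound for SPG with the full estimate $\hat A$. Bounds of order $1/H$ already arise for SPG from an inexact critic and from sampling states without discounting. Up to logarithms, the paired update keeps this dependence on $H$.

The infinite rollouts can be truncated. The bias bounds remain valid if each estimate is computed to within $1/(2H)$, which takes $O(H\log H)$ steps (see the remark after Lemma A.1).

## 6 Counterexamples

We now ask whether the rates reflect the algorithms or only our analysis.

**Proposition 6.1.** *Let $\lambda=1$ and let $H$ be large enough. In each of the following cases, there is a problem with a scalar parameter, with $\Psi=1$, and satisfying (A1)–(A3) with $\tau=1$, in which $\mathbb E[X\psi]<0$ although $\nabla_\theta J\ge g$:*

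1. *the paired update with $\zeta=0$, or CACLA with the exact critic, with $v\ge c$ and $g=c/H$;*
2. *CAC with the exact critic, with $v\ge c$ and $g=c/\sqrt H$;*
3. *CACLA with an inexact critic, with $g=c/\sqrt{H\log H}$.*

The constructions are in Appendix A.8. They exploit skewness, variance and baseline errors, respectively. In each of them the left side of (4) is at least $g$ for every $\kappa>0$. Hence every power of $H$ in the table is optimal for the corresponding update.

## 7 Conclusion

In mixing environments, CACLA and CAC with long $\lambda$-returns approximately follow the gradient of the expected return of the exploratory policy. We determined their worst-case bias in terms of the horizon, up to logarithms. We also showed that one comparison between two rollouts gives bias $\tilde O(1/H)$ with no assumption on the noise.

The analysis has limits. It concerns continuing tasks and is informative only when $H$ is large compared with a power of $\tau$, which we did not optimize. It says nothing about one-step CACLA. Nor does it quantitatively explain the experiments of Zimmer and Weng [2019], where $H\approx9$. As for SPG, the objective is $J(\pi_\theta)$ at fixed $\sigma$, not $J(\mu_\theta)$. We did not analyze the training of the critic or the trust region, and the paired update requires restarting from a visited state.

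It remains open whether CACLA with the exact critic has bias $\tilde O(1/H)$ when the noise is not bounded below.

## A Proofs

Since $H\ge2\tau\ge2$, we have $\beta\ge1/2$ and $\log(1/\beta)\le2/H$ throughout.

### A.1 Martingale form and smoothing

By (A1), $\operatorname{osc}(P^tf)\le16^{-\lfloor t/\tau\rfloor}\operatorname{osc}f$, and these factors sum to at most $2\tau$. Hence $\operatorname{osc}V^\pi\le2\tau$ and $|A^\pi|\le3\tau$. Moreover, for complex $f$ with $\nu(f)=0$,
$$\|P^\tau f\|_p\le\tfrac12\|f\|_p,\qquad p\in\{2,\infty\}.\tag{5}$$
Indeed, the measure $|P^\tau(s,\cdot)-\nu|$ has mass at most $1/8$. This settles $p=\infty$. For $p=2$, Cauchy–Schwarz gives $|P^\tau f(s)|^2\le\frac18\big(P^\tau|f|^2(s)+\nu(|f|^2)\big)$, and we integrate over $\nu$.

Telescoping gives $\hat A=G-\hat V(s_0)$, where
$$G=\sum_{t\ge0}\beta^t\tilde r_t,\qquad\tilde r_t=r_t+(\gamma-\beta)\hat V(s_{t+1}).$$
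Since $0\le\gamma-\beta\le1/H$, (A2) shows that $\tilde r_t$ lies in a fixed interval of length $2$. Let $\tilde V(s)=\mathbb E[G\mid s]$, so that $\operatorname{osc}\tilde V\le4\tau$. Define
$$D_t=\tilde r_t+\beta\tilde V(s_{t+1})-\tilde V(s_t),\qquad M_n=\sum_{t<n}\beta^tD_t,\qquad M=M_\infty,\qquad h=\tilde V-\hat V.$$
The $D_t$ are martingale differences, and $\hat A=h(s_0)+M$. Under (A3), $|h|\le7\tau$. By stationarity,
$$\mathbb ED_0^2=v,\qquad\Sigma^2:=\mathbb EM^2=\frac v{1-\beta^2}\in[Hv/2,\,Hv].$$
The lower bound on $v$ in Section 2 holds because $D_0-r_0$ is a function of $(s_0,s_1)$.

The variable $M_n$ equals $\sum_{t<n}\beta^t\tilde r_t+\beta^n\tilde V(s_n)$ minus its mean given $s_0$. Therefore
$$|M_n|\le2n+4\tau,\qquad|M|\le2H,\qquad\mathbb E[M^2\mid s,a]\le\frac{36\tau^2}{1-\beta^{2\tau}}\le36\tau H.\tag{6}$$
The last bound follows by splitting $M$ into orthogonal blocks of length $\tau$. In particular $|D_t|\le6\tau$ and $v\le36\tau^2$.

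Put $\tilde A(s,a)=\mathbb E[D_0\mid s,a]=\mathbb E[G\mid s,a]-\mathbb E[G\mid s]$. Then
$$\|\tilde A-A^\pi\|_\infty\le C\tau^2/H.\tag{7}$$
To see this, note that conditioning on $a_0$ changes the mean of $r_t$ by at most $16^{-\lfloor(t-1)/\tau\rfloor}$ for $t\ge1$, and that $\gamma^t-\beta^t\le t/H$. The critic terms contribute at most $(\gamma-\beta)\cdot2\tau\operatorname{osc}\hat V\le4\tau^2/H$.

Let $\Phi_u(s,a)=\mathbb E[e^{iuM}\mid s,a]$, let $\Phi_u(s)=\mathbb E[e^{iuM}\mid s]$, and let $N(u)=\mathbb E|\Phi_u(s_0)|^2$. For $n\ge1$, the Markov property gives
$$\Phi_u(s,a)=\mathbb E\big[e^{iuM_n}\Phi_{\beta^nu}(s_n)\mid s,a\big].\tag{8}$$
Taking $n=1$ and using Jensen's inequality and stationarity,
$$0\le\mathbb E|\Phi_u(s_0,a_0)-\Phi_u(s_0)|^2\le N(\beta u)-N(u).\tag{9}$$

We use the following standard smoothing inequality.

**Lemma A.1.** *There is a continuous $\varphi:[0,1]\to[0,1]$ with $\varphi(0)=1$ such that the following holds. If $Y$ has characteristic function $\chi$ with $\operatorname{Im}\chi(u)=O(u)$ near $0$, then for all $U>0$,*
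$$\left|\mathbb P(Y>0)-\frac12-\frac1\pi\int_0^U\varphi(u/U)\frac{\operatorname{Im}\chi(u)}u\,du\right|\le\frac CU\int_0^U|\chi(u)|\,du.$$

*Proof.* Let $\xi$ be independent of $Y$, with density proportional to $(\sin(x/4)/x)^4$. Its characteristic function $\varphi$ is nonnegative and supported on $[-1,1]$, and $\mathbb E|\xi|<\infty$. By the inversion formula of Gil-Pelaez [1951], the two subtracted terms add up to $\mathbb P(Y+\xi/U>0)$. The two events agree unless $|Y|\le|\xi|/U$. The inequality of Esseen [1966] states that
$$\sup_x\mathbb P(|Y-x|\le1/U)\le\frac CU\int_0^U|\chi(u)|\,du.$$
Cover $[-|\xi|/U,|\xi|/U]$ by at most $1+|\xi|$ intervals of length $2/U$, and average over $\xi$. ∎

*Remark.* The same proof applies to any event that agrees with $\{Y>0\}$ whenever $|Y|>1/U$. We always take $U\le H$, and the weight of CAC is $1$-Lipschitz. This justifies the truncation in Section 5.2.

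We fix $c_0\in(0,1)$ such that $\varphi\ge1/2$ on $[0,c_0]$.

### A.2 Expansion at low frequencies

Set $\ell=\tau^{3/2}$, $b_2=\sqrt v$, $b_\infty=\tau$ and $q_u=e^{-u^2\Sigma^2/4}$. Write $\Phi_u(s)=m_u+g_u(s)$ with $\nu(g_u)=0$. Let
$$\Delta_u(s,a)=e^{iuh(s)}\big(\Phi_u(s,a)-\Phi_u(s)\big).$$
This is the difference between the characteristic functions of $\hat A$ given $(s,a)$ and given $s$.

**Lemma A.2.** *Assume (A1)–(A3), and let $u_0=c_1/\ell$ for a small enough absolute constant $c_1\le c_0$. For $0\le u\le u_0$ and $p\in\{2,\infty\}$,*
$$|m_u|\le2q_u,\qquad|m_u-q_u^2|\le C\ell u\,q_u,\qquad\|g_u\|_p\le C\ell b_pu^2q_u,\tag{10}$$
$$\|\operatorname{Re}\Delta_u\|_p\le C\ell b_pu^2q_u,\qquad\|\operatorname{Im}\Delta_u-u\tilde A\operatorname{Re}m_{\beta u}\|_p\le C\ell^2b_pu^3q_u.\tag{11}$$
*Moreover, $|\Phi_u(s,a)|\le Cq_u$ for $u\le u_0$, and $|\Phi_u(s,a)|\le Cq_{u_0/2}$ for $u\ge u_0$.*

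*Proof.* Let $\Lambda=\sup_{0\le u\le u_0}|m_u|/q_u$, which is finite, and write $u'=\beta^\tau u$. The constants $C$ in this proof do not depend on $c_1$. For $t\le\tau$ we have $(1-\beta^{2t})\Sigma^2\le tv\le36\ell^2$. Thus $q_{\beta^tu}\le\frac98q_u$ for such $t$ if $c_1$ is small.

*Step 1: dependence on the state.* Let $R_u(s)=\mathbb E[e^{iuM_\tau}-1-iuM_\tau\mid s]$. By (8),
$$\Phi_u(s)=m_{u'}\big(1+R_u(s)\big)+\mathbb E\big[(e^{iuM_\tau}-1)g_{u'}(s_\tau)\mid s\big]+P^\tau g_{u'}(s).\tag{12}$$
We have $|M_\tau|\le6\tau$ and $\mathbb EM_\tau^2\le\tau v$, so $\|M_\tau^2\|_p\le C\ell b_p$. It follows that $\|R_u\|_p\le C\ell b_pu^2$ and $\|\operatorname{Im}R_u\|_p\le C\ell^2b_pu^3$. Subtracting means in (12) and using (5) gives
$$\|g_u\|_p\le C\Lambda\ell b_pu^2q_u+\big(\tfrac12+12\tau u\big)\|g_{u'}\|_p.$$
The last coefficient is at most $5/8$, and $\frac58\cdot\frac98<1$. Since $|g_u|\le2$, iteration yields $\|g_u\|_p\le C\Lambda\ell b_pu^2q_u$.

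*Step 2: the mean.* By (8) and stationarity,
$$m_u=m_{\beta u}\,\mathbb Ee^{iuD_0}+\mathbb E\big[(e^{iuD_0}-1)g_{\beta u}(s_1)\big].$$
Taylor's formula gives $|\mathbb Ee^{iuD_0}-e^{-u^2v/2}|\le C\ell vu^3$, and the second term has modulus at most $u\sqrt v\,\|g_{\beta u}\|_2$. Hence
$$|m_u-e^{-u^2v/2}m_{\beta u}|\le C\Lambda\ell vu^3q_u.$$
Put $x_t=u^2\Sigma^2(1-\beta^{2t})$. Then $x_{t+1}-x_t=\beta^{2t}u^2v\le1$ and $q_{\beta^tu}=q_ue^{x_t/4}$. We iterate the last inequality along $u,\beta u,\beta^2u,\dots$, where the $t$-th error is multiplied by $e^{-x_t/2}$. Since $m_{\beta^tu}\to1$,
$$|m_u-q_u^2|\le C\Lambda\ell u\,q_u\sum_{t\ge0}(x_{t+1}-x_t)e^{-x_t/4}\le C\Lambda\ell u\,q_u.$$
Therefore $\Lambda\le1+Cc_1\Lambda$, so $\Lambda\le2$ for small $c_1$. This proves (10), and also $|\operatorname{Im}m_u|\le C\ell uq_u$.

*Step 3: imaginary parts.* Taking imaginary parts in (12) and subtracting means gives
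$$\|\operatorname{Im}g_u\|_p\le2\|\operatorname{Im}(m_{u'}R_u)\|_p+12\tau u\|g_{u'}\|_p+\tfrac12\|\operatorname{Im}g_{u'}\|_p.$$
The first two terms are at most $C\ell^2b_pu^3q_u$. Iteration gives the same bound for $\|\operatorname{Im}g_u\|_p$.

*Step 4: dependence on the action.* Define
$$\rho=m_{\beta u}(e^{iuD_0}-1-iuD_0)+e^{iuD_0}g_{\beta u}(s_1),\qquad\rho^\circ=\mathbb E[\rho\mid s,a]-\mathbb E[\rho\mid s].$$
The previous steps give $\|\rho^\circ\|_p\le C\ell b_pu^2q_u$ and $\|\operatorname{Im}\rho^\circ\|_p\le C\ell^2b_pu^3q_u$. By (8),
$$\Delta_u=e^{iuh}\big(iu\tilde A\,m_{\beta u}+\rho^\circ\big).$$
Since $|h|\le7\tau$,
$$|\operatorname{Im}(e^{iuh}m_{\beta u})|\le C\ell uq_u,\qquad|\operatorname{Re}(e^{iuh}m_{\beta u})-\operatorname{Re}m_{\beta u}|\le C\ell^2u^2q_u.$$
Together with $\|\tilde A\|_p\le6b_p$, these bounds prove (11).

*Step 5: the modulus.* By (10), $|\Phi_u(s)|\le Cq_u$ for $u\le u_0$. By (8), $|\Phi_u(s,a)|\le\sup_{s'}|\Phi_{\beta^nu}(s')|$ for every $n\ge1$. If $u\le u_0$, take $n=1$. If $u\ge u_0$, take $n\ge1$ with $\beta^nu\in[u_0/2,u_0]$. ∎

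### A.3 Bias of CACLA (Theorem 4.1)

We start with (b). If $C_1$ is large, then $q_{u_0/2}\le H^{-4}$ and $\Sigma/\ell$ exceeds any prescribed constant. Apply Lemma A.1 with $U=H$ to $\hat A$, first given $(s,a)$ and then given $s$. By Lemma A.2 and $\Sigma\le2H$, the smoothing errors are at most $C/(H\Sigma)$. So are the integrals over $[u_0,H]$. Hence, uniformly in $(s,a)$,
$$W=\frac1\pi\int_0^{u_0}\varphi(u/H)\frac{\operatorname{Im}\Delta_u}u\,du+O\Big(\frac1{H\Sigma}\Big).$$
Define
$$\kappa=\frac1\pi\int_0^{u_0}\varphi(u/H)\operatorname{Re}m_{\beta u}\,du.$$
By (10), replacing $m_{\beta u}$ by $e^{-\beta^2u^2\Sigma^2/2}$ changes $\kappa$ by at most $C\ell/\Sigma^2$. Also $\varphi(u/H)\ge1/2$ on this range, and $u_0\Sigma\ge1$. Thus $c/\Sigma\le\kappa\le C/\Sigma$. Now (11) gives
$$\|W-\kappa\tilde A\|_p\le\frac{C\ell^2b_p}{\Sigma^3}+\frac C{H\Sigma}.$$
Divide by $\kappa$, and use (7) and $v\le36\tau b_p$. We obtain $\|W/\kappa-A^\pi\|_p\le C\tau^3b_p/(Hv)$, as claimed.

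For $u\le u_0$, (10) also gives $|\operatorname{Im}(e^{iuh(s)}\Phi_u(s))|\le C\ell uq_u$. Lemma A.1 then yields $|\mathbb P(\hat A>0\mid s)-\frac12|\le C\ell/\Sigma$.

Under the condition of (b), part (a) follows from (b) and $\Sigma^2\le36\tau H$. Otherwise $\sqrt v\le C\ell\sqrt{(\log H)/H}$. In that case take $\kappa=H$. Since $|W|\le1$, (7) gives
$$\|W/\kappa-A^\pi\|_2\le1/H+\sqrt v+C\tau^2/H,$$
which suffices. ∎

### A.4 Bias of CAC (Theorem 4.2)

We have $2\max(y,0)=y+|y|$ and $|y|=\frac2\pi\int_0^\infty(1-\cos uy)u^{-2}du$. Therefore
$$2W-\tilde A=-\frac2\pi\int_0^\infty\frac{\operatorname{Re}\Delta_u}{u^2}\,du.$$
By (11), the integral over $[0,u_0]$ has $L^2$ norm at most $C\ell\sqrt v\int_0^{u_0}q_u\,du\le C\ell/\sqrt H$.

For the remaining part, note that for any $y>u_0$,
$$\int_{u_0}^y\frac{N(\beta u)-N(u)}u\,du=\int_{\beta u_0}^{u_0}\frac{N(u)}u\,du-\int_{\beta y}^y\frac{N(u)}u\,du\le\log\frac1\beta\le\frac2H.$$
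By (9) and Cauchy–Schwarz,
$$\int_{u_0}^\infty\frac{\|\Delta_u\|_2}{u^2}\,du\le\Big(\frac2H\Big)^{1/2}\Big(\int_{u_0}^\infty\frac{du}{u^3}\Big)^{1/2}\le\frac{C\ell}{\sqrt H}.$$
We conclude with (7), since $\tau^2/H\le\ell/\sqrt H$. ∎

### A.5 Global guarantee for filtering (Theorem 4.3)

In this proof, implied constants depend on $\tau$ and $v_0$. By Bayes' rule and Theorem 4.1(b), uniformly in $(s,a)$,
$$\log\frac{d\pi_{k+1}}{d\pi_k}(a\mid s)=\log\Big(1+\frac{W_k(s,a)}{\mathbb P_{\pi_k}(\hat A>0\mid s)}\Big)=2\kappa_kA^{\pi_k}(s,a)+O(1/H),$$
where $\kappa_k=\Theta(H^{-1/2})$.

We now use the usual potential argument for natural policy gradient [Agarwal et al., 2021]. Let $\Gamma_k=\mathbb E_{s\sim d_\gamma^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_k(\cdot|s))$. We may assume $\Gamma_0<\infty$. The performance difference lemma [Kakade and Langford, 2002] states that the mean of $A^{\pi_k}$ under $d^{\pi^*}_\gamma$ and $\pi^*$ equals $J(\pi^*)-J(\pi_k)$. Hence
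$$\Gamma_k-\Gamma_{k+1}=2\kappa_k\big(J(\pi^*)-J(\pi_k)\big)+O(1/H).$$
Sum over $k<K$, use $\Gamma_K\ge0$, and divide by $2\sum_{k<K}\kappa_k=\Theta(K/\sqrt H)$. ∎

### A.6 Bias of the paired update (Theorem 5.1)

Let $n=\tau\lceil\log_2H\rceil+1$. It suffices to prove a bound $Cn^2/H$. If $n>H/4$, then $\kappa=1$ works, because $|W-A^\pi|\le1+3\tau\le16n^2/H$. Assume therefore that $n\le H/4$, and define
$$U=\frac H{100n},\qquad B(u)=N(\beta^{2n}u)+H^{-4},\qquad d(u)=B(u)-N(u).$$
By (9), $d(u)\ge H^{-4}$ and $B(u)\le B(\beta u)\le2$.

The terms $h(s_0)$ cancel in $\hat A-\hat A'$. Given $(s,a)$, the characteristic function of $\hat A-\hat A'+\zeta$ is thus $\omega(u)\Phi_u(s,a)\overline{\Phi_u(s)}$. We will show that
$$I_u(s,a)=\frac1u\operatorname{Im}\big(\Phi_u(s,a)\overline{\Phi_u(s)}\big)$$
is close to $B(u)\tilde A(s,a)$ on average over $u\in(0,U]$.

*Step 1: coupling.* Given $(s_0,a_0)=(s,a)$, consider two paths of length $n$. The first follows the law conditioned on $(s,a)$. The second, written with primes, follows the law conditioned on $s$ only. By (A1), their endpoint laws are within $H^{-4}$ in total variation. So we can couple the paths so that $s_n=s_n'$, except with conditional probability at most $H^{-4}$. This coupling serves only to compute $I_u$; the algorithm's rollouts remain independent.

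Let $Y=M_n-M_n'$. Then $|Y|\le12n$ by (6), and $\mathbb E[Y\mid s,a]=\tilde A(s,a)$. Define
$$z=e^{iuM_n}\Phi_{\beta^nu}(s_n)\overline{\Phi_u(s_0)},\qquad z'=e^{iuM_n'}\Phi_{\beta^nu}(s_n')\overline{\Phi_u(s_0)}.$$
By (8), $\mathbb Ez=\mathbb Ez'=N(u)$. Since $\mathbb E[z'\mid s,a]=|\Phi_u(s)|^2$ is real, $uI_u=\operatorname{Im}\mathbb E[z-z'\mid s,a]$.

When the endpoints agree, $z=e^{iuY}z'$. In all cases $|z-e^{iuY}z'|\le4Hu$, because $|M|\le2H$. Consequently,
$$\Big|I_u-\frac1u\mathbb E\big[\operatorname{Im}\big((e^{iuY}-1)z'\big)\mid s,a\big]\Big|\le4H^{-3}.\tag{13}$$

*Step 2: $z$ and $z'$ are close to $B(u)$.* By (8) and (A1), for every state $s$ and frequency $y$,
$$|\Phi_y(s)|^2\le P^n|\Phi_{\beta^ny}|^2(s)\le N(\beta^ny)+H^{-4}.$$
Taking $y=u$ and $y=\beta^nu$ shows that $|z|,|z'|\le B$, where we omit the argument $u$. Every point $w$ of this disc satisfies $|B-w|^2\le2B(B-\operatorname{Re}w)$. Hence
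$$\mathbb E(B-\operatorname{Re}z')=d,\qquad\mathbb E|B-z|^2\le2Bd,\qquad\mathbb E|B-z'|^2\le2Bd.\tag{14}$$
When the endpoints agree, $B|e^{iuY}-1|\le|B-z|+|B-z'|$. Adding the event on which they differ, we get
$$B\,\mathbb E|e^{iuY}-1|^2\le8d+4BH^{-4}\le16d.\tag{15}$$

*Step 3: linearization.* We have the identity
$$\frac{\operatorname{Im}((e^{iuY}-1)z')}u-BY=\frac{\sin uY}u(\operatorname{Re}z'-B)-\frac{1-\cos uY}u\operatorname{Im}z'+B\Big(\frac{\sin uY}u-Y\Big).$$
Its absolute value is at most
$$|Y|\Big((B-\operatorname{Re}z')+|e^{iuY}-1|\,|B-z'|+2B\min(1,u^2Y^2)\Big).$$
By (14), (15) and Cauchy–Schwarz, the first two terms inside the parentheses have total mean at most $7d$. With (13), this gives
$$\|I_u-B(u)\tilde A\|_1\le Cn\Big(d(u)+B(u)\,\mathbb E\min(1,u^2Y^2)\Big)+4H^{-3}.\tag{16}$$

*Step 4: removing periodicity.* Inequality (15) controls $uY$ only modulo $2\pi$, so we average it over nearby frequencies. Let $t_0$ be the least integer with $\beta^{t_0}\le1/2$. Then $H/2\le t_0\le2H$. We claim that
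$$\min(1,x^2)\le\frac CH\sum_{t<t_0}\big(1-\cos(\beta^tx)\big)\qquad\text{for }|x|\le H/8.$$
If $|x|\le6$, each summand is at least $cx^2$. If $6<|x|\le H/8$, comparison with a Riemann sum of mesh at most $1/H$ gives
$$\frac1H\sum_{t<t_0}\big(1-\cos(\beta^tx)\big)\ge\int_{\beta^{t_0}}^1(1-\cos xy)\,dy-\frac{|x|}H\ge\frac12-\frac13-\frac18>0.$$
This proves the claim.

For $u\le U$ we have $|uY|\le H/8$. Using $B(u)\le B(\beta^tu)$ and (15) at the frequencies $\beta^tu$, we obtain
$$B(u)\,\mathbb E\min(1,u^2Y^2)\le\frac CH\sum_{t<t_0}d(\beta^tu).\tag{17}$$

*Step 5: integration over frequencies.* Write $\langle f\rangle=\int_0^Uf(u)\omega(u)\,du$. Since $\omega$ is nonincreasing, every $f\ge0$ satisfies
$$\langle f(\beta^t\cdot)\rangle\le\beta^{-t}\int_0^{\beta^tU}f(u)\omega(u)\,du\le\beta^{-t}\langle f\rangle.\tag{18}$$
In particular, $\langle d(\beta^t\cdot)\rangle\le2\langle d\rangle$ for $t<t_0$, and
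$$\langle d\rangle\le(\beta^{-2n}-1)\langle N\rangle+H^{-4}\langle1\rangle.$$

To bound $\langle1\rangle$, let $u_1=1/(25\sqrt{\tau H})$, which is at most $U$. By (6), $N(u)\ge1-u^2\Sigma^2\ge1/2$ on $[0,u_1]$. Hence
$$\langle1\rangle\le\frac U{u_1}\int_0^{u_1}\omega(u)\,du\le CH^2\langle N\rangle.$$
It follows that $\langle d\rangle\le C(n/H)\langle B\rangle$. Integrating (16) and (17) now gives
$$\big\langle\|I_u-B(u)\tilde A\|_1\big\rangle\le\frac{Cn^2}H\langle B\rangle.\tag{19}$$

*Step 6: inversion.* Set $\kappa=\frac1\pi\langle\varphi(\cdot/U)B\rangle$. Choose $t$ with $\beta^t\in[c_0/2,c_0]$. By (18),
$$\langle B\rangle\le\langle B(\beta^t\cdot)\rangle\le\frac2{c_0}\int_0^{c_0U}B(u)\omega(u)\,du\le C\kappa.$$
Step 2 gives $|\Phi_u(s,a)\overline{\Phi_u(s)}|=|\mathbb E[z\mid s,a]|\le B(u)$. Lemma A.1 therefore yields, uniformly in $(s,a)$,
$$\mathbb E[X\mid s,a]=\frac12+\frac1\pi\big\langle\varphi(u/U)I_u(s,a)\big\rangle+O\big(\langle B\rangle/U\big).$$
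Since $\mathbb E[I_u\mid s]=0$, the same formula without the term $1/2$ holds for $W$. By (19),
$$\|W-\kappa\tilde A\|_1\le C\kappa\Big(\frac{n^2}H+\frac1U\Big)\le C\kappa\,\frac{n^2}H.$$
Together with (7), this proves the bound. If $\zeta=0$, then $\kappa\ge c\langle B\rangle\ge cu_1$. ∎

### A.7 Convergence of the sampled algorithms (Theorem 5.2)

By (A1), the total variation distance between $d^\pi_\gamma$ and $\nu$ is at most $2\tau(1-\gamma)\le2\tau/H$. Also $\mathbb E[\|\psi\|^2\mid s]\le\Psi^2$. So (1) gives
$$\|\nabla_\theta J-\mathbb E[A^\pi\psi]\|\le C\Psi\tau^2/H.$$
This is dominated by each entry of the table. It remains to bound $\mathbb E[f\psi]$, where $f=W/\kappa-A^\pi$.

For CACLA and CAC, apply Cauchy–Schwarz with Theorems 4.1 and 4.2. For the paired update, the lower bound on $\kappa$ gives $\|f\|_\infty\le CH$. The Gaussian score satisfies $\mathbb P(\|\psi\|>t\Psi)\le2e^{-t^2/4}$. Splitting at $t=4\sqrt{\log H}$ gives
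$$\|\mathbb E[f\psi]\|\le4\Psi\sqrt{\log H}\,\|f\|_1+C\Psi/H.$$
Theorem 5.1 completes the proof of (4).

Let $\kappa_0$ be a lower bound on $\kappa$, and let $S$ be an upper bound on $\mathbb E\|X\psi\|^2$. For binary weights, take $\kappa_0=c/\sqrt{\tau H}$ and $S=\Psi^2$. For CAC, take $\kappa_0=1/2$ and $S=C\tau H\Psi^2$, using (6). In both cases $S/\kappa_0^2\le C\tau H\Psi^2$.

As long as $\|\nabla_\theta J\|>\varepsilon\ge2\eta$, smoothness and (4) show that one iteration increases $J$, in conditional expectation, by at least
$$\tfrac12\alpha\kappa_0\varepsilon^2-\tfrac12\alpha^2LS.$$
For $\alpha=\kappa_0\varepsilon^2/(2LS)$, this equals $\kappa_0^2\varepsilon^4/(8LS)$. Since $J\in[0,1]$, optional stopping bounds the expected number of iterations by $8LS/(\kappa_0^2\varepsilon^4)$. ∎

### A.8 Counterexamples (Proposition 6.1)

In all three examples, actions are real, $\mu_\theta\equiv\theta$, $\sigma=1$ and $\theta=0$. Let $e_t$ be the sign of $a_t$. The rewards are $r_t=\frac12+D_t$, and they depend on the action only through $e_t$. States are independent and identically distributed, so $\tau=1$, and we take $T_0=\nu$. Then
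$$\mathbb E[X\psi]=\sqrt{2/\pi}\;\mathbb E[Xe_0],\qquad\nabla_\theta J=\sqrt{2/\pi}\;\mathbb E[D_0e_0].$$
Below, $c_2$ is a small enough absolute constant.

*1. Skewness.* There is one state, the critic is exact, and $D_t=e_t(\xi_t+x)$ with $x=c_2/H$. The $\xi_t$ are independent copies of a fixed variable $\xi$ with a $C^1$ density, $|\xi|\le1/4$, $\mathbb E\xi=0$ and $\mathbb E\xi^3>0$. Thus $\mathbb E[D_0e_0]=x$.

For both updates, $X=\mathbf 1\{D_0+R>0\}$, where $R$ is symmetric and independent of $(e_0,\xi_0)$. Let $\chi$ be the characteristic function of $R$. Inversion gives
$$\mathbb E[Xe_0]=\frac1\pi\int_0^\infty\chi(u)\frac{\mathbb E\sin(u(\xi+x))}u\,du.$$
The function $\chi$ is a product of the factors $\mathbb E\cos(\beta^tuD_0)$. Each appears at most twice, and at least once if $t\ge1$. So on a small fixed interval $(0,u_2]$,
$$e^{-CHu^2}\le\chi(u)\le e^{-cHu^2},\qquad\frac{\mathbb E\sin(u(\xi+x))}u\le x-cu^2.$$
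For $u>u_2$, the factors with $\beta^tu\le u_2$ give $|\chi(u)|\le e^{-cH}$. Integration by parts gives $|\mathbb E\sin(u(\xi+x))|\le C/u$. Hence
$$\mathbb E[Xe_0]\le CxH^{-1/2}-cH^{-3/2}+Ce^{-cH}<0.$$

*2. Variance.* There is one state, the critic is exact, and $D_t=xe_t+\xi_t\mathbf 1\{e_t=-1\}$. Here $x=c_2/\sqrt H$, and the $\xi_t$ are independent and uniform on $[-1/4,1/4]$. Again $\mathbb E[D_0e_0]=x$.

Let $R=\sum_{t\ge1}\beta^tD_t$, whose characteristic function is $m_{\beta u}$. Since the positive part is $1$-Lipschitz,
$$2\,\mathbb E[Xe_0]\le2x-\big(\mathbb E(R+\xi_0)_+-\mathbb ER_+\big)=2x-\frac1\pi\int_0^\infty\operatorname{Re}m_{\beta u}\,\frac{1-\mathbb E\cos u\xi_0}{u^2}\,du.$$
Here $\Sigma^2=\Theta(H)$. By Lemma A.2, the integral is at least $c/\sqrt H-C/H-Ce^{-cH}$. So the right side is negative.

*3. Baseline error.* The states are uniform on $\{-1,0,1\}$. Let $x=1/(2\sqrt{H\log H})$. Set $D_t=-xe_t$ if $s_t=0$, and $D_t=xe_t$ otherwise. Thus $\mathbb E[D_0e_0]=x/3$. The function $V^\pi$ is constant, and the critic $\hat V(s)=V^\pi+s$ satisfies (A2) and (A3). With $\lambda=1$, it gives $\hat A=M-s_0$.

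By Hoeffding's inequality, $\mathbb P(|M|\ge1\mid s_0)\le2H^{-2}$. The states $\pm1$ therefore contribute at most $2H^{-2}$ to $\mathbb E[Xe_0]$. In state $0$,
$$X=\mathbf 1\Big\{-e_0+\sum_{t\ge1}\beta^te_t'>0\Big\},$$
where the $e_t'$ are independent uniform signs. This has the same joint law with $e_0$ as the CACLA weight in the one-state problem with rewards $\frac12-\frac12e_t$ and the exact critic. That problem has $v=1/4$, so Theorem 4.1(b) gives $\mathbb E[Xe_0\mid s_0=0]\le-c/\sqrt H$. Altogether,
$$\mathbb E[Xe_0]\le-c/\sqrt H+2H^{-2}<0.\qquad∎$$
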